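# Structured Prediction: Sample Complexity Independent of the Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study predictors that output the label of highest score, over a label space that may be exponentially large or infinite. For linear scores, the sample complexity is known to be independent of the number of labels. For general scores, the known bounds grow with it. We remove this dependence for every class of scores. If the comparisons between pairs of labels have VC dimension $d$, then $O((d+\log(1/\delta))/\epsilon)$ examples suffice in the realizable case, and $O((d+\log(1/\delta))/\epsilon^2)$ suffice in the agnostic case. Both bounds are optimal already for two labels.

We also remove the number of labels from margin bounds, and from excess risk bounds for convex losses such as cross-entropy. Our learners aggregate scores trained on random subsets of the sample. No learner that outputs a single score from the class has these guarantees.

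## 1 Introduction

In structured prediction, a score $f(x,y)$ measures how well an output $y\in\mathcal Y$ suits an input $x\in\mathcal X$, and the prediction is $\arg\max_y f(x,y)$. Conditional random fields, energy-based models, retrieval systems and models of consumer choice all have this form. The outputs are sequences, trees, documents or bundles of goods, so even $\log|\mathcal Y|$ is large or infinite.

The classical sample complexity bounds for multiclass learning contain a factor of $\log|\mathcal Y|$ [25, 6]. Daniely, Sabato, Ben-David and Shalev-Shwartz [12] conjectured that a well-chosen learner can avoid it. Daniely and Shalev-Shwartz [13] removed the factor for scores that are *linear* in their parameters, using a compression scheme based on convexity. For arbitrary hypothesis classes the conjecture is false [8]. This leaves the case of nonlinear scores, such as neural networks and low-rank models:

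> *Can every score class of bounded complexity be learned from a number of examples that does not depend on the label space?*

The same question arises for margins and surrogate losses, where a long line of work has reduced the dependence on $|\mathcal Y|$ from quadratic to polylogarithmic [18, 29, 11, 19, 24]. We answer it positively in all of these settings.

**Pairwise comparisons.** A score ranks all the labels, including those it does not predict. We measure a score class by the VC dimension of the questions "does $y$ rank above $y'$ on input $x$?". For a parametric model, this dimension is bounded by the usual arguments for binary classifiers, and the size of $\mathcal Y$ plays no role.

**Pairwise voting.** A score that fits the training data may still rank some wrong label first on every new input. We train scores on all subsets of the sample and let them vote on each pair of labels. It can happen that every voter makes a wrong prediction. We show, however, that a majority rarely prefers the *same* wrong label to the correct one. The correct label therefore usually wins all of its pairwise contests.

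### 1.1 Main result

Our contributions are the following.

1. **Classification error.** We determine the worst-case sample complexity of score classes up to universal constants, in both the realizable and the agnostic case. The upper bounds extend to margins (Theorem 2).
2. **Convex losses.** For convex losses that are Lipschitz in the supremum norm, we bound the excess risk by the Rademacher complexity of the scalar scores. The bound has no dependence on $|\mathcal Y|$ and no logarithmic factors (Theorem 3).
3. **Applications.** We bound the Daniely–Shalev-Shwartz (DS) dimension of every score class, and derive bounds for polynomial scores, neural scores and choice from menus (Section 4).

Let $\mathcal F$ be a nonempty class of functions $f:\mathcal X\times\mathcal Y\to\mathbb R$, and fix a linear order on $\mathcal Y$ for breaking ties. Write $y\succ_{f,x}y'$ if $f(x,y)>f(x,y')$, or if the scores are equal and $y$ comes first. The prediction $h_f(x)$ is the top label under $\succ_{f,x}$. If there is no top label, the prediction counts as a mistake. For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, let $\mathrm{err}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. We make the usual measurability assumptions.

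**Definition 1 (Comparison dimension).** The comparison dimension $d(\mathcal F)$ is the VC dimension of the class
$$\big\{(x,y,y')\mapsto \mathbf 1[y\succ_{f,x}y']\;:\;f\in\mathcal F\big\}.$$

Swapping two distinct labels complements a comparison. Hence $d(\mathcal F)$ is at most the VC dimension of the functions $\mathbf 1[f(x,y)\ge f(x,y')]$. With two labels, it equals the VC dimension of $\{h_f\}$.

**Theorem 1 (Structured prediction, informal).** *For any label space, a score class of comparison dimension $d$ can be PAC learned from*
$$O\!\left(\frac{d+\log(1/\delta)}{\epsilon}\right)\qquad\text{and}\qquad O\!\left(\frac{d+\log(1/\delta)}{\epsilon^2}\right)$$
*examples in the realizable and agnostic cases, respectively. Neither bound can be improved as a function of $d,\epsilon,\delta$.*

The classical bounds have $d\log|\mathcal Y|$ in place of $d$.

### 1.2 Related work

Multiclass learnability is characterized by the DS dimension [13, 8]. Pabbaraju [26] showed that the realizable sample complexity is linear in it. Together with [10], this also determines the agnostic sample complexity up to logarithmic factors. These results do not bound the DS dimension of a nonlinear score class. Li [20] removes the dependence on output length for autoregressive prediction, where the label records every local decision of the model. In our setting the label reveals only the winner of a global maximization.

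Bounds for margins and surrogate losses usually go through uniform convergence [18, 29, 11, 19, 24], which cannot avoid a dependence on $|\mathcal Y|$ (Section 2). Bounds free of $|\mathcal Y|$ are available under extra structure, such as a strongly convex regularizer [27], a small cover in the supremum norm, or online learnability. We assume none of these.

Our algorithms are forms of bagging [7]. Soloff, Barber and Willett [28] showed that bagging stabilizes any algorithm with bounded outputs, by comparing the subsamples that contain an example with those that omit it. We use the same comparison. Majority votes over *predicted labels* are analyzed in [3] in terms of the graph dimension, which can be unbounded in our setting.

The closest work in technique concerns adversarial robustness, where one example also imposes many binary constraints. Montasser, Hanneke and Srebro [23] learn VC classes robustly by majority votes, with a bound that can be exponential in the VC dimension. The use of bagging to make that bound linear is due to Montasser [22]. Lemma 1 below is the counterpart for comparisons between labels. We give a direct proof, which also extends to margins and convex losses.

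The principle that predictors too weak to find the correct label can still eliminate wrong ones appears in multiclass boosting [9]. Our high-probability bounds use the martingale conversions of [1, 15]. Our agnostic learner combines boosting-based compression [14] and covers built from a realizable learner [17, 10] with a chaining argument.

## 2 Warmup: when every voter is wrong

We begin with a score version of an example from [12, 13]. Let $\mathcal X=[N]$, and let $\mathcal Y$ consist of a symbol $*$ and all subsets of $\mathcal X$. For $A\subseteq\mathcal X$, define
$$f_A(x,y)=\begin{cases}2&\text{if }y=A\text{ and }x\in A,\\ 1&\text{if }y=*,\\ 0&\text{otherwise.}\end{cases}$$
A comparison $(x,y,y')$ has the same outcome for all $A\notin\{y,y'\}$. Shattering three comparisons requires at least four scores on each side of each comparison. Thus the comparison dimension is at most $2$.

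Suppose that the target is $f_\emptyset$, so every label is $*$. A consistent learner may return $f_A$ with $A$ the set of inputs it has not seen. This score is wrong on every unseen input. Running the learner on many subsamples and taking the most common prediction does not help, because no voter predicts $*$ there.

A more careful choice of a single score does not help in general either. Call a learner *proper* if it outputs a score from the class.

**Proposition 1 (after [13]).** *Let $N$ be even and $\mathcal F=\{f_A:|A|=N/2\}$. Every proper learner that uses at most $N/4=\frac14\log_2(|\mathcal Y|-1)$ examples has expected error at least $1/3$ on some realizable distribution.*

Now consider how the voters rank $*$ against one fixed rival $B$. A voter prefers $B$ only if its set of unseen inputs is exactly $B$. If the sample has at least two inputs, all distinct, this holds for at most a quarter of the subsamples. So $*$ beats every rival, although no voter ranks it first.

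Algorithm 1 applies this rule to any class. It uses an oracle that maps each finite multiset of examples to a score in $\mathcal F$, chosen to be consistent with the examples whenever possible. The oracle is deterministic and otherwise arbitrary.

> **Algorithm 1: Pairwise vote**
>
> **Given:** A sample $S=(z_1,\dots,z_n)$, where $z_i=(x_i,y_i)$.
> **Output:** A classifier $\mathcal A(S)$.
>
> 1. For each $T\subseteq[n]$, let $f_T$ be the oracle's answer on $(z_i)_{i\in T}$.
> 2. Let $v_x(y,y')$ be the fraction of sets $T$ for which $y\succ_{f_T,x}y'$.
> 3. On input $x$, predict the label $y$ that satisfies $v_x(y,y')>1/2$ for all $y'\ne y$. If there is none, predict a fixed default label.

Since $v_x(y,y')+v_x(y',y)=1$ for $y\neq y'$, at most one label qualifies. The output does not depend on the order of the sample.

Let $S_{-i}$ denote $S$ without $z_i$. We call $i$ a *leave-one-out mistake* if $\mathcal A(S_{-i})(x_i)\ne y_i$.

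**Lemma 1 (Few mistakes).** *If some $h_f$ with $f\in\mathcal F$ is consistent with $S$, then Algorithm 1 makes at most $18\,d(\mathcal F)$ leave-one-out mistakes on $S$.*

The lemma is proved in Section 5, and the proposition in Appendix A.

## 3 Structured prediction results

We treat exact prediction and prediction with a margin together.

**Definition 2 (Fitting an example).** Let $\gamma\ge0$. A score $f$ *$\gamma$-fits* $(x,y)$ if $y\succ_{f,x}y'$ and $f(x,y)\ge f(x,y')+\gamma$ for all $y'\ne y$. Let
$$\mathrm{opt}_\gamma=\inf_{f\in\mathcal F}\ \Pr_{z\sim\mathcal D}[f\text{ does not }\gamma\text{-fit }z].$$

In particular, $\mathrm{opt}_0=\inf_f\mathrm{err}(h_f)$. For a given $\gamma$, we require the oracle to return a score that $\gamma$-fits all of its input examples whenever one exists.

Recall that a real-valued class $\mathcal G$ *$t$-shatters* points $w_1,\dots,w_m$ if there are levels $s_1,\dots,s_m$ with the following property. For every $E\subseteq[m]$, some $g\in\mathcal G$ satisfies $g(w_i)\ge s_i+t$ for $i\in E$ and $g(w_i)\le s_i$ for $i\notin E$. The largest such $m$ is $\mathrm{fat}_t(\mathcal G)$. Let $\Delta\mathcal F$ be the class of functions $(x,y,y')\mapsto f(x,y)-f(x,y')$. Set
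$$d_0=d(\mathcal F),\qquad d_\gamma=\mathrm{fat}_{c\gamma}(\Delta\mathcal F)\quad\text{for }\gamma>0,$$
where $c>0$ is a universal constant fixed in Section 5.

**Theorem 2 (Classification).** *There is a universal constant $C$ such that the following holds for every $\mathcal Y$, $\mathcal F$ and $\gamma\ge0$ with $d_\gamma<\infty$, every $n\geq 1$, and every $\delta\in(0,1)$.*

*(a) There is a learner that, whenever some $f\in\mathcal F$ $\gamma$-fits $\mathcal D$ almost surely, uses $n$ examples and with probability at least $1-\delta$ outputs $h$ with*
$$\mathrm{err}(h)\le C\,\frac{d_\gamma+\ln(2/\delta)}{n}.$$
*For $\gamma=0$, Algorithm 1 itself has expected error at most $18d_0/(n+1)$.*

*(b) There is a learner that, for every $\mathcal D$, uses $n$ examples and with probability at least $1-\delta$ outputs $h$ with*
$$\mathrm{err}(h)\le\mathrm{opt}_\gamma+C\sqrt{\frac{d_\gamma+\ln(2/\delta)}{n}}.$$

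The case $\gamma=0$ gives the upper bounds of Theorem 1. Every binary class is a score class, through $f(x,y)=\mathbf 1[h(x)=y]$. The classical binary lower bounds [2, Chapter 5] therefore give the optimality claim.

We turn to surrogate losses. Assume that each $f(x,\cdot)$ is bounded. For an example $z=(x,y)$, let $\ell(f,z)$ be a function of the vector $f(x,\cdot)$ that is convex and $\rho$-Lipschitz in the supremum norm. It need only be defined on the convex hull of $\mathcal F$. Write $\mathcal L(f)=\mathbb E_{z\sim\mathcal D}\,\ell(f,z)$, which we assume to be finite. The complexity measure is the worst-case Rademacher complexity of the *scalar* class,
$$\mathfrak R_n(\mathcal F)=\sup_{(x_i,y_i)_{i\le n}}\ \mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x_i,y_i),$$
where the $\sigma_i$ are independent uniform signs.

> **Algorithm 2: Score averaging**
>
> **Given:** A sample $S=(z_1,\dots,z_n)$.
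> **Output:** A score $\bar f$.
>
> 1. For each $T\subseteq[n]$, let $f_T\in\mathcal F$ minimize $\sum_{i\in T}\ell(f,z_i)$.
> 2. Return $\bar f=2^{-n}\sum_T f_T$.

The minimizer is chosen by any fixed rule that depends only on the multiset of examples. We assume that minimizers exist. An additive slack $\tau$ in step 1 would add $2\tau$ to the right side of (3) below.

**Theorem 3 (Convex losses).** *For every $\mathcal Y$, $\mathcal F$ and $\mathcal D$, Algorithm 2 run on $n$ examples satisfies*
$$\mathbb E\,\mathcal L(\bar f)\le\inf_{f\in\mathcal F}\mathcal L(f)+2\rho\,\mathfrak R_{n+1}(\mathcal F).$$
*Suppose also that $|f|\le M$ for all $f\in\mathcal F$. Let $\hat f$ be the average of the outputs of Algorithm 2 on $(z_1,\dots,z_{t-1})$ over $n/2<t\le n$. With probability at least $1-\delta$,*
$$\mathcal L(\hat f)\le\inf_{f\in\mathcal F}\mathcal L(f)+2\rho\,\mathfrak R_{\lceil n/2\rceil}(\mathcal F)+8\rho M\sqrt{\frac{\ln(2/\delta)}{n}}.$$

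This matches the classical Rademacher bound for a single real-valued output.

**The number of voters.** Our results concern sample size, and we do not claim that the winning label can be found efficiently. For finite $\mathcal Y$, however, Algorithm 1 does not need all $2^n$ voters. The proof of Lemma 1, with $1/4$ in place of $1/2$, shows that only $O(d_0)$ left-out examples have a rival with at least a quarter of the votes. By Hoeffding's inequality and a union bound over rivals, $r$ randomly chosen voters then have expected error $O(d_0/n)+|\mathcal Y|e^{-r/8}$ in the realizable case. So $\log|\mathcal Y|$ enters only the number of oracle calls.

## 4 Applications

Proofs for this section are in Appendix C.

### 4.1 The DS dimension of score classes

A *pseudo-cube* is a finite nonempty set $P\subseteq\mathcal Y^m$ in which, for every member and every coordinate, another member differs from it in exactly that coordinate. The DS dimension of a class is the largest $m$ for which its restriction to some $m$ inputs contains a pseudo-cube [13, 8].

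**Corollary 1.** *If every $h_f$ is defined everywhere, then $\{h_f:f\in\mathcal F\}$ has DS dimension at most $36\,d(\mathcal F)$.*

There are classes of Natarajan dimension $1$ and infinite DS dimension [8]. By Corollary 1, they have no representation by scores of finite comparison dimension.

### 4.2 Nonlinear scores and choice from menus

**Corollary 2.** *For every label space, the upper bounds of Theorem 1 hold with:*

1. *$d=O(p\log(2r))$, if each $f_w(x,y)$ is a polynomial of degree at most $r\geq1$ in the parameter $w\in\mathbb R^p$;*
2. *$d=O(WL\log W)$, if the score is a ReLU network with $W$ parameters and $L$ layers, applied to any fixed encoding of $(x,y)$.*

For example, consider the rank-$k$ retrieval score $\langle U\phi(x),V\psi(y)\rangle$, where $\phi(x)\in\mathbb R^a$ and $\psi(y)\in\mathbb R^b$. The classical bound scales with $k(a+b)\log|\mathcal Y|$. Treating the score as linear in $U^\top V$ and applying [13] gives $ab$. Corollary 2 gives $k(a+b)$, the number of parameters.

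Next, let $\mathcal U$ be a class of utility functions on a set of items. An input is a finite nonempty menu of items, and its label is the best item on the menu. For utilities that are linear in their parameters, problems of this kind were treated in [4].

**Corollary 3.** *Suppose that the pairwise preferences induced by $\mathcal U$ have VC dimension $d\ge2$. For $\epsilon,\delta$ below a universal constant, the sample complexity of predicting choices from menus is $\Theta((d+\log(1/\delta))/\epsilon)$ in the realizable case and $\Theta((d+\log(1/\delta))/\epsilon^2)$ in the agnostic case.*

Here the bounds are tight for every class: arbitrary menus cost the same as menus of two items.

### 4.3 Convex losses

The cross-entropy loss $\ln\sum_{y'}e^{f(x,y')}-f(x,y)$ on a finite label set is convex and $2$-Lipschitz in the supremum norm. So is the structured hinge loss $\sup_{y'}\{\kappa(y,y')+f(x,y')-f(x,y)\}$, for any bounded task loss $\kappa$. For both losses, Algorithm 2 has expected excess risk at most $4\,\mathfrak R_{n+1}(\mathcal F)$.

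Theorem 3 also applies to a random convex $1$-Lipschitz function on a bounded convex subset of a normed space. Take $\mathcal Y$ to be the dual unit ball and $f_w(x,y)=\langle y,w\rangle$, so that $w\mapsto f_w(x,\cdot)$ is a linear isometry. On a Euclidean unit ball, averaging arbitrary empirical minimizers over subsamples then has expected excess risk at most $2/\sqrt{n+1}$. A single empirical minimizer can require a sample size linear in the dimension [16].

## 5 Generalization via leave-one-out

Fix a sample $S$ of size $n$, and let $T$ be a uniformly random subset of $[n]$. Put $\sigma_i=1$ if $i\in T$ and $\sigma_i=-1$ otherwise. Conditioned on $i\notin T$, the score $f_T$ is a uniformly random voter of the algorithm run on $S_{-i}$. A single random score therefore describes all $n$ leave-one-out runs.

In each of the three leave-one-out bounds below, we choose one rival label per example *after* averaging over $T$. The rivals then do not depend on $T$, so no union bound over labels is needed.

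### 5.1 Counting mistakes

**Proof of Lemma 1.** Let $d=d(\mathcal F)$, let $B$ be the set of leave-one-out mistakes, and let $m=|B|$. For $i\in B$, the label $y_i$ fails to win some pairwise contest. So there is $y_i'\ne y_i$ with
$$q_i:=\Pr\big[y_i'\succ_{f_T,x_i}y_i\ \big|\ i\notin T\big]\ge\tfrac12. \tag{1}$$
Let $V_i=\mathbf 1[y_i'\succ_{f_T,x_i}y_i]$ and $V=(V_i)_{i\in B}$. By consistency, $V_i=0$ whenever $i\in T$.

Let $H_2$ be the binary entropy in bits. The mutual information between $V_i$ and $\sigma_i$ is
$$I(V_i;\sigma_i)=H_2(q_i/2)-\tfrac12H_2(q_i).$$
As a function of $q=q_i$, this has derivative $\frac12\log_2\frac{2-q}{1-q}>0$. It is therefore at least $H_2(1/4)-1/2>0.311$. Since the $\sigma_i$ are independent,
$$H(V)\ \ge\ I\big(V;(\sigma_i)_{i\in B}\big)\ \ge\ \sum_{i\in B}I(V_i;\sigma_i)\ \ge\ 0.311\,m.$$

Suppose that $m>18d$. The vector $V$ lists the outcomes of $m$ fixed comparisons under a member of $\mathcal F$. By Sauer's lemma, it takes at most $\sum_{j\le d}\binom mj\le2^{mH_2(d/m)}$ values. Hence $H(V)\le mH_2(1/18)<0.310\,m$, a contradiction. ∎

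For margins, we replace Sauer's lemma by a theorem of Mendelson and Vershynin [21, Theorem 1]. It states that there are universal constants $K,c_1>0$ with the following property. For every class $\mathcal G$ of functions bounded by $1$, every probability measure $\mu$, and every $t\in(0,1)$, each $t$-separated subset of $\mathcal G$ in $L_2(\mu)$ has size at most $(2/t)^{K\,\mathrm{fat}_{c_1t}(\mathcal G)}$. We set $c=c_1/8$.

**Lemma 2.** *Let $\gamma>0$. If some $f\in\mathcal F$ $\gamma$-fits all of $S$, then Algorithm 1 makes $O(d_\gamma)$ leave-one-out mistakes on $S$.*

**Proof.** Define $B$, $m$ and the rivals $y_i'$ as in (1), and assume $m\ge1$. For $i\in B$, let
$$\Delta_i(T)=f_T(x_i,y_i)-f_T(x_i,y_i'),$$
and let $u_i(T)$ be $1-\Delta_i(T)/\gamma$ clipped to $[0,1]$. If $i\in T$, then $u_i=0$. Given $i\notin T$, we have $u_i=1$ with probability at least $1/2$. Thus
$$\mathbb E\sum_{i\in B}(-\sigma_i)u_i(T)\ge m/4.$$

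Let $\mathcal G=\{u(T):T\subseteq[n]\}\subseteq[0,1]^B$. Take a maximal $1/8$-separated subset $\mathcal N$ of $\mathcal G$, in $L_2$ of the uniform measure on $B$. Replacing $u(T)$ by its nearest point in $\mathcal N$ changes the sum by at most $m/8$, by Cauchy–Schwarz. The maximal inequality for Rademacher sums over a finite set now gives
$$m/4\le m/8+\sqrt{2m\ln|\mathcal N|}.$$
Consequently $m\le128\ln|\mathcal N|\le128K\ln(16)\,\mathrm{fat}_c(\mathcal G)$.

It remains to show that $\mathrm{fat}_c(\mathcal G)\le d_\gamma$. Suppose that $\mathcal G$ $c$-shatters a set of indices with levels $s_i$. Then $0\le s_i$ and $s_i+c\le1$. So $u_i\le s_i$ implies $\Delta_i\ge\gamma(1-s_i)$, and $u_i\ge s_i+c$ implies $\Delta_i\le\gamma(1-s_i)-c\gamma$. Hence $\Delta\mathcal F$ $c\gamma$-shatters the corresponding triples. ∎

### 5.2 The realizable case

**Proof of Theorem 2(a).** Let $D$ be the bound on leave-one-out mistakes from Lemma 1 or Lemma 2. By exchangeability of $n+1$ examples,
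$$\mathbb E_{S\sim\mathcal D^n}\,\mathrm{err}(\mathcal A(S))\le\frac{D}{n+1}. \tag{2}$$

For the high-probability bound we follow [1]. For $n/2<t\le n$, let $h_t=\mathcal A(z_1,\dots,z_{t-1})$ and $W_t=\mathbf 1[h_t(x_t)\ne y_t]$. All sums below are over this range of $t$. The learner outputs the plurality vote $h$ of the $h_t$.

Let $\Sigma_t$ be the $\sigma$-field generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_n$. These fields grow as $t$ decreases, and $W_t$ is $\Sigma_{t-1}$-measurable. Given $\Sigma_t$, the example $z_t$ is uniform in the multiset, so $\mathbb E[W_t\mid\Sigma_t]\le D/t$. Since $\sum 1/t\le1$, iterated conditioning gives $\mathbb E\exp(\sum W_t)\le e^{(e-1)D}$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum W_t\le2D+\ln(2/\delta).$$

In the forward direction, $\mathbb E[e^{-W_t}\mid z_1,\dots,z_{t-1}]\le e^{-\mathrm{err}(h_t)/2}$. Hence $\mathbb E\exp\sum(\mathrm{err}(h_t)/2-W_t)\le1$. With probability at least $1-\delta/2$,
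$$\sum\mathrm{err}(h_t)\le2\sum W_t+2\ln(2/\delta).$$

The plurality vote errs only if at least half of the $h_t$ err, and there are at least $n/2$ of them. On both events, $\mathrm{err}(h)\le16(D+\ln(2/\delta))/n$. ∎

Part (b) is derived from (2) in Appendix B.

### 5.3 Convex losses

**Proof of Theorem 3.** Fix $S$ and $f\in\mathcal F$. Define
$$f_i^+=\mathbb E[f_T\mid i\in T],\qquad f_i^-=\mathbb E[f_T\mid i\notin T].$$
Then $f_i^-$ is the output of Algorithm 2 on $S_{-i}$. By convexity and the optimality of $f_T$,
$$\sum_{i=1}^n\ell(f_i^+,z_i)\le2\,\mathbb E\sum_{i\in T}\ell(f_T,z_i)\le2\,\mathbb E\sum_{i\in T}\ell(f,z_i)=\sum_{i=1}^n\ell(f,z_i).$$

Next, $f_i^+-f_i^-=2\,\mathbb E[\sigma_if_T]$. For any fixed labels $y_i'$ and signs $s_i$, the products $s_i\sigma_i$ are independent uniform signs. Therefore
$$\sum_i s_i\,(f_i^+-f_i^-)(x_i,y_i')=2\,\mathbb E\sum_i s_i\sigma_if_T(x_i,y_i')\le2n\,\mathfrak R_n(\mathcal F).$$
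Taking the supremum over the labels and signs gives
$$\sum_i\|f_i^+(x_i,\cdot)-f_i^-(x_i,\cdot)\|_\infty\le2n\,\mathfrak R_n(\mathcal F).$$
By the Lipschitz property,
$$\sum_{i=1}^n\ell(f_i^-,z_i)\le\sum_{i=1}^n\ell(f,z_i)+2\rho n\,\mathfrak R_n(\mathcal F). \tag{3}$$
Applying (3) to $n+1$ independent examples and taking expectations proves the first claim.

For the second claim, note that $\mathfrak R_{t+1}\le\mathfrak R_t$. This follows by writing an average of $t+1$ terms as the mean of its $t+1$ leave-one-out averages.

For $n/2<t\le n$, let $g_t$ be the output on $(z_1,\dots,z_{t-1})$, and let
$$W_t=\ell(g_t,z_t)-\ell(f,z_t)\in[-2\rho M,2\rho M].$$
With $\Sigma_t$ as above, (3) gives $\mathbb E[W_t\mid\Sigma_t]\le2\rho\,\mathfrak R_{\lceil n/2\rceil}(\mathcal F)$. Also, $\mathbb E[W_t\mid z_1,\dots,z_{t-1}]=\mathcal L(g_t)-\mathcal L(f)$.

Put $\beta=4\rho M\sqrt{\ln(2/\delta)/n}$, and apply the Azuma–Hoeffding inequality once in each direction of time. With probability at least $1-\delta$,
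$$\operatorname{avg}_t\mathcal L(g_t)-\mathcal L(f)\ \le\ \operatorname{avg}_tW_t+\beta\ \le\ 2\rho\,\mathfrak R_{\lceil n/2\rceil}(\mathcal F)+2\beta.$$
By convexity, $\mathcal L(\hat f)\le\operatorname{avg}_t\mathcal L(g_t)$. Letting $\mathcal L(f)$ decrease to the infimum completes the proof. ∎

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.

[2] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

[3] J. Asilis, M. M. Høgsgaard, G. Velegkas. Understanding aggregations of proper learners in multiclass classification. ALT, 2025.

[4] M.-F. Balcan, A. Daniely, R. Mehta, R. Urner, V. Vazirani. Learning economic parameters from revealed preferences. WINE, 2014.

[5] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

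[6] S. Ben-David, N. Cesa-Bianchi, D. Haussler, P. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. JCSS, 1995.

[7] L. Breiman. Bagging predictors. Machine Learning, 1996.

[8] N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.

[9] N. Brukhim, A. Daniely, Y. Mansour, S. Moran. Multiclass boosting: simple and intuitive weak learning criteria. NeurIPS, 2023.

[10] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. Preprint, 2025.

[11] C. Cortes, V. Kuznetsov, M. Mohri, S. Yang. Structured prediction theory based on factor graph complexity. NeurIPS, 2016.

[12] A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. JMLR, 2015.

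[13] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.

[14] O. David, S. Moran, A. Yehudayoff. Supervised learning through the lens of compression. NeurIPS, 2016.

[15] S. Dughmi, Y. Kalayci, G. York. Is transductive learning equivalent to PAC learning? ALT, 2025.

[16] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

[17] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.

[18] V. Koltchinskii, D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. Annals of Statistics, 2002.

[19] Y. Lei, Ü. Dogan, D.-X. Zhou, M. Kloft. Data-dependent generalization bounds for multi-class classification. IEEE Transactions on Information Theory, 2019.

[20] Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.

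[21] S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. Inventiones Mathematicae, 2003.

[22] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. Preprint, 2026.

[23] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.

[24] W. Mustafa, Y. Lei, A. Ledent, M. Kloft. Fine-grained generalization analysis of structured output prediction. IJCAI, 2021.

[25] B. K. Natarajan. On learning sets and functions. Machine Learning, 1989.

[26] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[27] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.

[28] J. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. JMLR, 2024. See also their preprint *Stability via resampling: statistical problems beyond the real line*, 2024.

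[29] T. Zhang. Statistical analysis of some multi-category large margin classification methods. JMLR, 2004.

## A Missing proofs of Section 2

**Proof of Proposition 1.** Choose $A$ uniformly among the sets of size $N/2$. Draw inputs uniformly from $\mathcal X\setminus A$ and label them $*$. This distribution is realized by $f_A$.

Suppose that the sample contains $s\le N/4$ distinct inputs. Given the sample, $A$ is uniform among the $N/2$-subsets of the unseen inputs. Each unseen input therefore lies outside $A$ with probability $1-\frac{N/2}{N-s}\ge\frac13$, and each seen input lies outside $A$ with certainty.

If the learner outputs $f_{A'}$, its error is $|A'\setminus A|/(N/2)$. Since $|A'|=N/2$, this has expectation at least $1/3$. The same bound then holds for some fixed $A$. ∎

The example also covers margins and convex losses. The target fits with margin $1$. For $\kappa(y,y')=\mathbf 1[y\ne y']$, it has hinge loss zero, and the hinge loss of any score is at least its error. Finally, the functions $f_A-f_\emptyset$ take values in $\{0,2\}$ and have disjoint supports. Bounding a maximum by a Euclidean norm gives $\mathfrak R_n(\mathcal F)\le2/\sqrt n$. Hence no proper learner satisfies Theorem 3.

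## B Missing proofs of Section 3

**Proof of Theorem 2(b).** Let $D\ge1$ be an integer of size $O(1+d_\gamma)$ that bounds the leave-one-out mistakes. Set
$$k=D+\lceil\ln(1/\delta)\rceil,\qquad C_0=2^{15},\qquad n_j=C_0k4^j.$$
Let $J\ge1$ be the largest integer with $n_J\le n/2$. If there is none, the claimed bound exceeds $1$ for large enough $C$. Since $2^{-J}<\sqrt{8C_0k/n}$, it suffices to achieve error $\mathrm{opt}_\gamma+O(2^{-J})$.

Write $P$ for probability and expectation under $\mathcal D$. Write $\hat P$ for the average over the last $N=\lceil n/2\rceil$ examples, which are independent of the first $n_J$. For a classifier $g$, let $G(g)$ be the set of examples on which it is correct. We use a dummy classifier $g_0$ with $G(g_0)=\emptyset$, and put $\mathcal V_0=\{g_0\}$.

> **Algorithm 3: Agnostic learning**
>
> **Given:** A sample of size $n$.
> **Output:** A classifier $h$.
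>
> 1. For $1\le j\le J$, let $\mathcal V_j$ consist of all plurality votes of $8(j+1)$ classifiers $\mathcal A(U)$. Here each $U$ is a multiset of $4k$ examples taken from the first $n_j$.
> 2. Set $\eta_j=2^{j/2-J}/8$ and $t_j=\ln(|\mathcal V_j||\mathcal V_{j-1}|)+k+2j$.
> 3. A *chain* is a sequence $(g_1,\dots,g_j)$ with $1\le j\le J$ and $g_i\in\mathcal V_i$. With $u_i=\mathbf 1_{G(g_i)}-\mathbf 1_{G(g_{i-1})}$, define its value as
> $$\sum_{i=1}^j\Big(\hat P(u_i-\eta_iu_i^2)-\frac{t_i}{\eta_iN}\Big).$$
> 4. Output the last classifier of a chain of largest value.

Fix a score in $\mathcal F$ whose set $R$ of $\gamma$-fitted examples satisfies $P(R)\ge1-\mathrm{opt}_\gamma-2^{-J}$.

**Step 1: Each family nearly covers $R$.** The number of multisets of $4k$ indices from $[n_j]$ is at most $(e(1+n_j/4k))^{4k}\le(C_04^j)^{4k}$. So the number of index descriptions of members of $\mathcal V_j$ is at most
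$$M_j=\exp\big(32k(j+1)\ln(C_04^j)\big).$$
In particular, $t_j=O(kj^2)$.

We claim that, with probability at least $1-e^{-k}$, every $\mathcal V_j$ with $1\le j\le J$ contains a classifier $g_j^*$ satisfying
$$P\big(R\setminus G(g_j^*)\big)\le2^{-j}. \tag{4}$$

Let $Z$ consist of those among the first $n_j$ examples that lie in $R$. By (2), for every distribution on $Z$, Algorithm 1 trained on $4k$ draws has expected error below $1/4$. The minimax theorem gives a distribution over multisets $U$ under which $\mathcal A(U)$ is correct on each example of $Z$ with probability at least $3/4$. By Hoeffding's inequality, the plurality of $8(j+1)$ independent draws errs on a given example with probability at most $e^{-(j+1)}$. Hence some $g_j^*\in\mathcal V_j$ errs on at most $2^{-j-1}n_j$ examples of $Z$, counted with multiplicity. This also holds if $Z$ is empty.

Now fix an index description, and condition on the examples it uses. There are at most $32k(j+1)\le n_j/4$ of them, and they determine its classifier $g$. Suppose that $P(R\setminus G(g))>2^{-j}$. Among the rest of the first $n_j$ examples, the number in $R\setminus G(g)$ is binomial with mean greater than $\frac342^{-j}n_j$. By the Chernoff bound, this number is at most $2^{-j-1}n_j$ with probability at most $\exp(-2^{-j}n_j/24)$. Our choice of $C_0$ ensures that
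$$M_j\exp(-C_0k2^j/24)\le e^{-k}2^{-j}.$$
A union bound over descriptions and over $j$ proves (4).

**Step 2: The value of a chain bounds its accuracy.** Let $u$ be a fixed function with values in $\{-1,0,1\}$, and let $0<\eta\le1/8$. Pointwise,
$$e^{\eta u-\eta^2u^2}\le1+\eta u,\qquad e^{-\eta u+\eta^2u^2}\le1-\eta u+3\eta^2u^2.$$
Multiply over the $N$ validation examples and apply Markov's inequality. With probability at least $1-2e^{-t}$,
$$Pu-3\eta Pu^2-\frac{t}{\eta N}\ \le\ \hat P(u-\eta u^2)\ \le\ Pu+\frac{t}{\eta N}. \tag{5}$$

Condition on the first $n_J$ examples. Apply (5) with $\eta_i,t_i$ to every pair in $\mathcal V_i\times\mathcal V_{i-1}$, for each $i\le J$. The total failure probability is at most $\sum_i2e^{-k-2i}\le e^{-k}$. Since $2e^{-k}\le\delta$, we may assume that (4) and all of these inequalities hold.

The functions $u_i$ of a chain telescope. By the upper bound in (5), the value of each chain is at most the accuracy of its last classifier. It remains to exhibit a chain of value at least $P(R)-O(2^{-J})$.

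**Step 3: A chain of large value.** Let $b_i=P(G(g_i^*)\setminus R)$. Let $j$ be the first index with $b_j>2^{1-j}$, or let $j=J$ if there is none. Consider the chain $(g_1^*,\dots,g_j^*)$.

For $2\le i\le j$, compare both $G(g_i^*)$ and $G(g_{i-1}^*)$ with $R$. By (4) and $b_{i-1}\le2^{2-i}$,
$$Pu_i^2\le(2^{-i}+b_i)+(2^{1-i}+b_{i-1})\le7\cdot2^{-i}+b_i.$$
The final bound also holds for $i=1$, since $Pu_1^2\le1$. Moreover, $P(G(g_j^*))\ge P(R)-2^{-j}+b_j$ and $3\eta_j\le1/2$. By the lower bound in (5), the value of the chain is at least
$$P(R)-2^{-j}+\frac{b_j}2-\sum_{i=1}^j\Big(27\eta_i2^{-i}+\frac{2t_i}{\eta_iN}\Big).$$

By the choice of $j$, we have $-2^{-j}+b_j/2\ge-2^{-J}$. Since $N\ge C_0k4^J$ and $t_i=O(ki^2)$, the last sum is at most
$$O(2^{-J})\sum_{i\ge1}i^22^{-i/2}=O(2^{-J}).$$
The output therefore has accuracy at least $P(R)-O(2^{-J})$, as required. ∎

## C Missing proofs of Section 4

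**Proof of Corollary 1.** Let $P$ be a pseudo-cube on inputs $x_1,\dots,x_m$. Each member of $P$ defines a realizable sample. For a coordinate $i$, group the members that agree outside $i$. Every group has at least two members, and they have distinct labels at $x_i$. The leave-one-out prediction at $x_i$ is the same throughout a group, so it is wrong for at least half of the group. A uniformly random member of $P$ thus has at least $m/2$ leave-one-out mistakes in expectation. Lemma 1 gives $m/2\le18\,d(\mathcal F)$. ∎

**Proof of Corollary 2.** In the first case, $f_w(x,y)-f_w(x,y')$ is a polynomial of degree at most $r$ in $p$ parameters. The signs of such a family have VC dimension at most $2p\log_2(12r)$ [2, Theorem 8.3].

In the second case, the difference is computed by two parallel copies of the network. These form a ReLU network with $O(W)$ parameters and at most $L+1$ layers, whose thresholded output has VC dimension $O(WL\log W)$ [5]. Tying the parameters of the two copies cannot increase this dimension. In both cases, apply Theorem 2 with $\gamma=0$. ∎

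**Proof of Corollary 3.** For $u\in\mathcal U$, let $f_u(x,y)=e^{u(y)}\mathbf 1[y\in x]$. A comparison between two items on the menu is their pairwise preference under $u$. Every other comparison is independent of $u$. The comparison dimension is therefore $d$, and Theorem 2 gives the upper bounds. Restricting to menus of two items gives a binary problem of VC dimension $d$, to which the lower bounds of [2, Chapter 5] apply. ∎
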